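\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\mathsf{Tr}\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ow}{\overline{w}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\dv}{\operatorname{div}}

\title{Sharp Step Complexity of Guidance in Diffusion Models\\ for General Bounded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

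\begin{abstract}
Li and Jiao (2025) proved that, in continuous time, guidance lowers the expected reciprocal of the classifier probability for general data. We determine how many steps the DDPM sampler needs for this guarantee to survive, even up to a factor of two. Consider data in a ball of radius $R$ in $\R^d$, a final noise level $\sigma$, and a guidance scale $0\le w\le1$. With $S=(R/\sigma)^2$ and $\ow=w+1/S$, the answer is
\[
\Theta\Big(S/\sqrt{\ow}+\sqrt{S\min\{d,S\}}\big/\ow\Big).
\]
The lower bound holds for exact scores and every noise schedule. Thus a fixed positive scale needs $\Theta(S)$ steps in every dimension, while the unguided sampler can need $\Theta(S^2)$. The upper bound needs no smoothness assumption. We also show that in high dimension no algorithm using polynomially accurate scores can beat guided DDPM by more than a logarithmic factor.
\end{abstract}

\section{Introduction}

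A diffusion model generates data by undoing a Gaussian noising process in finitely many steps \citep{ho2020,song2021}. When accuracy is measured by total variation or KL divergence, the required number of steps is well studied \citep{chen2023,benton2024}. In particular, it can be taken linear in the dimension and polylogarithmic in the inverse of the final noise level.

Class-conditional models are usually run with guidance \citep{dhariwal2021,ho2022}, which deliberately moves the output away from the conditional distribution. A different criterion is then needed. \citet{li2025} found one that works for general data: along the guided reverse SDE, the mean of $p(c\mid y)^{-1}$ decreases, where $p(c\mid y)$ is the classifier probability of the requested class.

\subsection{Motivation}

This criterion is unbounded, so closeness in total variation or KL divergence does not carry it over to an actual sampler. \citet[Appendix A]{li2025} bound the loss from discretization by a tail expectation of $p(c\mid y)^{-1}$, which they estimate numerically. How many steps does it take to control that tail for all data? Does guidance make this harder, as their KL bound suggests by growing with $w$, or easier?

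\subsection{Our Contributions}

We answer both questions for bounded data. Let $S=(R/\sigma)^2$ be the final signal-to-noise ratio. We ask only that the mean of $p(c\mid y)^{-1}$ be at most twice its value under exact conditional sampling. Theorem~\ref{thm:main} determines the necessary and sufficient number of DDPM steps, up to universal constants, jointly in $S$, $d$ and $w\in[0,1]$. Its extreme cases are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $w=0$ & $1/S\le w\le 1$ & fixed $w>0$\\
\midrule
$d=1$ & $S^{3/2}$ & $S/\sqrt w$ & $S$\\
$d\ge S$ & $S^2$ & $S/w$ & $S$\\
\bottomrule
\end{tabular}
\end{center}
Hence the guarantee cannot be extended to samplers with $\mathrm{poly}(d,\log S)$ steps. Three atoms on a line already rule this out. On the other hand, guidance saves a polynomial factor and removes the dependence on dimension. Theorem~\ref{thm:discrete} explains why: steps of length $h$ preserve the dissipation formula of Li and Jiao, with $w$ reduced by $O((1+w^2)h)$.

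We also find exact thresholds for the noise schedule used by Li and Jiao (Corollary~\ref{cor}), and prove an $\Omega(S/\log S)$ query lower bound for arbitrary algorithms (Theorem~\ref{thm:query}).

\paragraph{Comparison with prior works:}
Early analyses of guidance computed its effect on Gaussian mixtures and one-dimensional examples \citep{wu2024,chidambaram2024,bradley2024}. \citet{jiao2025} extend the reciprocal guarantee to general rewards, and treat discretization by approximating the continuous sampler. \citet{xu2026} give total variation bounds for discretized guidance when the densities are bounded above and below, which removes the tail at issue here. \citet{cao2026} prove that discretized guidance approaches the class support when the supports are convex. For unguided DDPM, \citet{liu2026} give R\'enyi bounds that depend on a Lipschitz constant of the score, and \citet{ashiq2026} bound from above the probability of ending between two modes. Our three-point example bounds the effect of that event from below.

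The query lower bounds of \citet{xun2026} and of the subsequent preprints arXiv:2612.27482 and arXiv:2612.31494 concern approximating the target law. They do not apply to our criterion, which an output far from that law may satisfy. Theorem~\ref{thm:query} shares with Xun and Price the device of an oracle that is uninformative whenever accuracy allows.

Our proofs use several existing tools. The coordinates are those of stochastic localization \citep{eldan2013,montanari2023}, and the telescoping of squared posterior covariances appears in \citet{benton2024}. We also use perturbed test functions \citep{kushner1984}, the forward--backward martingale decomposition of \citet{lyons1988}, and a spherical version of the random energy model \citep{derrida1981}.

\paragraph{Organization.}
Section~\ref{sec:background} defines the sampler and the criterion. Section~\ref{sec:main} states the results and reduces the main theorem to four estimates, which Section~\ref{sec:analysis} proves. Section~\ref{sec:discussion} discusses what remains open. The appendices contain the query lower bound and two calculations for random mixtures.

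\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes large universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide universal constants.

\subsection{Diffusion models and guidance}

Let $X_0\in\R^d$ be labeled data with $|X_0|\le R$, where $R\ge1$, and let $c$ be a class with prior probability $p(c)>0$. A schedule is a sequence $\beta_1,\dots,\beta_N\in(0,1)$. Put $\oa_n=\prod_{j\le n}(1-\beta_j)$ and $X_n=\sqrt{\oa_n}X_0+\sqrt{1-\oa_n}Z$. Throughout, $Z$ and $Z_n$ denote independent standard Gaussian vectors.

We study the sampler of \citet{li2025}, with exact scores unless stated otherwise. It starts from $Y_N^w\sim\mathcal N(0,I_d)$ and, for $n=N,\dots,2$, sets
\begin{equation}\label{eq:ddpm}
Y_{n-1}^w=\frac{Y_n^w+\beta_n\big[(1+w)\nabla\log p_{X_n\mid c}(Y_n^w\mid c)-w\nabla\log p_{X_n}(Y_n^w)\big]}{\sqrt{1-\beta_n}}+\sqrt{\beta_n}Z_n .
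\end{equation}
The final noise level is given by $\sigma^2=(1-\oa_1)/\oa_1$, and $S=R^2/\sigma^2$. The criterion uses the true classifier at this level:
\[
\M:=p(c)\,\E\big[p_{c\mid X_1}(c\mid Y_1^w)^{-1}\big].
\]
An exact sample from $p_{X_1\mid c}$ has $\M=1$.

\subsection{A change of variables}

Let $\mu$ be the law of $X_0/R$ given $c$, and let $\nu$ be its unconditional law. Define
\[
F^\mu_s(u)=\int e^{x\cdot u-s|x|^2/2}\mu(\dd x),\qquad m_s^\mu=\nabla\log F^\mu_s,\qquad \Sigma_s^\mu=\nabla m_s^\mu,
\]
and similarly for $\nu$. Then $m^\mu_s(u)$ and $\Sigma^\mu_s(u)$ are the mean and covariance of the \emph{posterior}, the probability measure proportional to $e^{x\cdot u-s|x|^2/2}\mu(\dd x)$. We abbreviate
\[
m=m^\mu,\qquad \Sigma=\Sigma^\mu,\qquad g=m^\mu-m^\nu,\qquad \phi=F^\nu/F^\mu .
\]
For $k=N+1-n$, put $s_k=R^2\oa_n/(1-\oa_n)$ and $U_k=R\sqrt{\oa_n}Y_n^w/(1-\oa_n)$. Also put $s_0=0$ and $U_0=0$. A schedule is now an arbitrary grid $0=s_0<\dots<s_N=S$, with steps $\Delta_k=s_{k+1}-s_k$. By Tweedie's formula, \eqref{eq:ddpm} becomes
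\begin{equation}\label{eq:chain}
U_{k+1}=U_k+\Delta_k\,(m_{s_k}+wg_{s_k})(U_k)+\sqrt{v_k}Z_k,\qquad v_k=\Delta_k\frac{R^2+s_{k+1}}{R^2+s_k}.
\end{equation}
The initialization is the case $k=0$ with the drift omitted. Bayes' rule gives $\M=\E\phi_S(U_N)$. We denote the accumulated variance and its excess over $S$ by
\[
t_k=\sum_{j<k}v_j,\qquad T=t_N,\qquad \cE=T-S=\sum_{k=0}^{N-1}\frac{\Delta_k^2}{R^2+s_k}.
\]

\subsection{Continuous time limit}

The limit of \eqref{eq:chain} is $\dd U_s=(m_s+wg_s)(U_s)\dd s+\dd B_s$. In these coordinates, the integrated form of \citet[Theorem 1]{li2025} is
\begin{equation}\label{eq:LJ}
\E\phi_S(U_S)+w\int_0^S\E\big[\phi_s|g_s|^2(U_s)\big]\dd s=1 .
\end{equation}
In particular, the continuous sampler has $\M\le1$ for all $w\ge0$.

\section{Main results}\label{sec:main}

Let $N^\star(S,d,w)$ be the least $N$ for which some schedule ending at $S$ gives $\M\le2$ for all labeled data in the ball and all classes. All our bounds are uniform in $R\ge1$.

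\begin{theorem}\label{thm:main}
Let $S$ exceed a universal constant and let $d\ge1$. For $0\le w\le1$ and $\ow=w+1/S$,
\[
N^\star(S,d,w)\asymp\mathsf N:=\frac{S}{\sqrt{\ow}}+\frac{\sqrt{S\min\{d,S\}}}{\ow}.
\]
If $N\ge C\mathsf N$, the schedule $s_k=S(k/N)^2$ gives $\M\le1+C\mathsf N/N$. For $w\ge1$, we have $S/\log(2+w)\lesssim N^\star(S,d,w)\lesssim wS$.
\end{theorem}

With enough guidance, the improvement term in \eqref{eq:LJ} survives as well.

\begin{theorem}\label{thm:discrete}
Let $w\ge0$ and $\max_k\Delta_k\le h\le1/C$. Allow $m+wg$ in \eqref{eq:chain} to be perturbed by adapted errors of norm at most $\zeta$. With $w_h=w-C(1+w^2)h$,
\[
\M+(w_h)_+\sum_{k=1}^{N-1}\Delta_k\E\big[\phi_{s_k}|g_{s_k}|^2(U_k)\big]
\le\exp\Big(4S(w_h)_-+C\big(h+\cE+S\zeta^2/h\big)\Big).
\]
\end{theorem}

The bound involves neither $d$ nor $p(c)$. Without guidance, its exponent contains a term of order $hS$. This term disappears once $w_h\ge0$, because guidance then dissipates the discretization error as fast as it is produced. In low dimension, less guidance is enough.

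\begin{lemma}\label{lem:upper}
Let $0\le w\le1/8$. Suppose $\Delta_k\le\eta\sqrt{s_k}$ for all $k\ge1$, and $\eta\sqrt S+s_1+\cE\le1/C$. Then, with $Z\sim\mathcal N(0,I_d)$,
\[
\M\le e^{C(\eta\sqrt S+s_1+\cE)}\,\E\exp\Big(\big(C\eta S|Z|+C\eta^2S^2-4wS\big)_+\Big).
\]
\end{lemma}

All our lower bounds use two equally likely classes, with laws $\mu$ and $\rho$. Writing $\psi=F^\rho/F^\mu$, we then have
\begin{equation}\label{eq:two}
2\M=1+\E\psi_S(U_N),\qquad g=\frac{\psi}{1+\psi}\,(m^\mu-m^\rho).
\end{equation}
The \emph{three-point distribution} is $\mu=\frac12(\delta_{-1}+\delta_1)$, $\rho=\delta_0$. An example in $\R^n$ embeds in $\R^d$ for $d\ge n$, since the other coordinates affect neither the drift nor $\phi$.

\begin{lemma}\label{lem:three}
For the three-point distribution, every schedule and every $w\ge0$,
\[
\log(2\M)\ge\frac S4-\frac N2\log\Big(1+\frac{4(1+w)^2S}{N}\Big)-\frac N4-\frac12\log(1+S)-\frac18 .
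\]
In particular, $2\M\ge e^{S/8}$ if $S\ge C$ and $N\le S/(C\log(2+w))$. The same holds for adaptively chosen guidance scales in $[0,w]$.
\end{lemma}

\begin{lemma}\label{lem:ties}
There is a universal $K\ge1$ with the following property. Fix a schedule and $w\in[0,1]$. Let $n\le d$ and $\lambda$ satisfy either $n=1$ and $0\le\lambda\le1$, or $n\ge40$ and $\lambda=0$. Suppose $\tau:=\min\{T,1/\lambda\}\ge Kn$. Then some finitely supported two-class distribution has
\[
\log(2\M)\ge\frac TC\sqrt{\frac n\tau}\,\min\Big\{1,\frac TN\Big\}-\lambda T-2wS-3\cE .
\]
For $n=1$ it is the three-point distribution.
\end{lemma}

These two lemmas describe different failures. With long steps, the sampler can stay between two modes at a small probability cost per step, and $\psi$ is about $e^{S/2}$ there. With short steps, it accrues a small multiplicative error whenever two modes are nearly tied in the posterior. A random mixture in dimension $n$ produces such ties for a fraction of order $\sqrt{n/\tau}$ of the time.

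\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Take $s_k=S(k/N)^2$ with $N\ge S$. Then $\max_k\Delta_k\le h:=2S/N$, and $\Delta_k\le\eta\sqrt{s_k}$ for $k\ge1$ with $\eta=3\sqrt S/N$. Also $s_1+\cE\le s_1+s_1^2+N\eta^2\le11S/N$. If $w\ge1$ and $N\ge CwS$, then $w_h\ge0$ and Theorem~\ref{thm:discrete} gives $\M\le2$.

Now let $w\le1$ and suppose $\epsilon=\mathsf N/N$ is small. Note that $S/N\lesssim\epsilon$. If $w\ge1/8$ or $d\ge S$, then $h\lesssim\epsilon\ow$, so $S(w_h)_-\lesssim\epsilon$. Theorem~\ref{thm:discrete} gives $\M\le e^{C\epsilon}$.

Otherwise $w<1/8$ and $d<S$, and we have
\[
\eta S\le3\epsilon\sqrt{1+wS},\qquad \eta S\sqrt d\le3\epsilon(1+wS).
\]
Put $\xi=(|Z|-\sqrt d)_+$. The random exponent in Lemma~\ref{lem:upper} is at most
\[
\big(C\epsilon(1+wS)+C\epsilon\xi^2-4wS\big)_+\le C\epsilon(1+\xi^2).
\]
Since $\Pb(\xi>x)\le e^{-x^2/2}$, we again get $\M\le1+C\epsilon$.

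\emph{Lower bound.} Suppose a schedule gives $\M\le2$ for all data. Lemma~\ref{lem:three} gives $N\gtrsim S/\log(2+w)$. It remains to treat $w\le1$, where we now know $N\gtrsim S$.

First take $\mu=\delta_0$ and $\rho=\delta_1$ on the line. The drift is at least $-w$ and $\psi_S(u)=e^{u-S/2}$, so $\E\psi_S(U_N)\ge e^{\cE/2-wS}$. Hence $\cE\le3\ow S$ and $S\le T\le7S$. Lemma~\ref{lem:ties} now gives
\[
N\gtrsim\frac{S\sqrt{n/\tau}}{\ow+\lambda}.
\]
Taking $n=1$ and $\lambda=\ow/(2K)$ yields $N\gtrsim S/\sqrt{\ow}$. Next take $\lambda=0$ and $n=\min\{d,\lfloor S/K\rfloor\}$, replaced by $1$ if it is below $40$. This yields $N\gtrsim\sqrt{S\min\{d,S\}}/\ow$.
\end{proof}

\subsection{Thresholds for a standard schedule}

\citet{li2025} use the schedule
\begin{equation}\label{eq:schedule}
\oa_N=N^{-c_0},\qquad \oa_{n-1}=\oa_n+\frac{c_1\log N}{N}\,\oa_n(1-\oa_n).
\end{equation}
Its constants decide whether the guarantee holds in the limit.

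\begin{corollary}\label{cor}
Fix $d$, $R$, $w\ge0$ and $c_1>c_0>0$, and let $N\to\infty$ in \eqref{eq:schedule}. Put $\gamma^\star=1$ if $w>0$, and $\gamma^\star=2/3$ if $w=0$. If $c_1-c_0<\gamma^\star$, then $\limsup\M\le1$ uniformly over the data. If $c_1-c_0>\gamma^\star$, then $\M\to\infty$ for the three-point distribution.
\end{corollary}

\begin{proof}
Put $\epsilon=c_1\log N/N$. For $k\ge1$ we have $s_{k+1}/s_k=1+\epsilon+O(\epsilon^2)$. Hence $S\sim R^2N^{c_1-c_0}$, $s_1\to0$, $\Delta_k\le2\epsilon s_k$ and $\cE\le s_1^2+2\epsilon S$.

Below the threshold, apply Theorem~\ref{thm:discrete} with $h=s_1+2\epsilon S$ if $w>0$, and Lemma~\ref{lem:upper} with $\eta=2\epsilon\sqrt S$ if $w=0$. If $c_1-c_0>1$, apply Lemma~\ref{lem:three}. If $w=0$ and $2/3<c_1-c_0\le1$, Lemma~\ref{lem:ties} with $n=1$ and $\lambda=0$ gives $\log(2\M)\ge C^{-1}\sqrt S\min\{1,S/N\}-3\cE\to\infty$.
\end{proof}

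This is consistent with the KL bound of Li and Jiao. That bound assumes a uniform Lipschitz constant for the score, whereas the constant grows with $S$ in this example.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminary analysis of the posterior}\label{sec:prelim}

For any law in the unit ball, $|m|\le1$, $\Tr\Sigma\le1$ and $|\partial_s\log F|\le1/2$. Each spatial derivative of $m$ is a linear combination, with universal coefficients, of tensors $\E[x_{i_0}\otimes\dots\otimes x_{i_j}]$, where $x_1,x_2,\dots$ are independent posterior draws. These tensors and all their contractions have norm at most one. Consequently, in every dimension,
\begin{equation}\label{eq:deriv}
|\nabla f|+\|\nabla^2f\|+|\Tr\nabla^2f|+|\nabla\Tr\nabla^2f|\le C\qquad\text{for }f\in\{\log F,\ |m|^2,\ |g|^2\}.
\end{equation}
Moreover $\partial_sF+\frac12\Tr\nabla^2F=0$. If $U$ has unit diffusion coefficient and $s$ advances at unit speed, It\^o's formula therefore gives
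\begin{equation}\label{eq:ito}
\dd F=F\,m\cdot\dd U,\qquad \dd m=\Sigma\,(\dd U-m\,\dd t).
\end{equation}

We embed the chain in a process $U(t)$, $0\le t\le T$. On $[t_k,t_{k+1}]$ set $s(t)=\min\{s_k+t-t_k,s_{k+1}\}$, so that $0\le t-s(t)\le\cE$. Call the intervals $[t_k,t_k+\Delta_k)$ with $k\ge1$ \emph{active}, and all other times \emph{idle}. The total idle time is $s_1+\cE$. Give $U$ unit diffusion coefficient, the drift of step $k$ on the $k$th active interval, and zero drift at idle times. Then $(U(t_k))_k$ has the law of $(U_k)_k$.

Let $\mathsf D_t$ be the Girsanov density of this process with respect to Wiener measure $\W$, and put $L=\mathsf D/F^\mu$. In the next two subsections, functions are evaluated at $(s(t),U(t))$, and a hat denotes the value at the start of the current step. Note that $\M=\E_\W[F^\nu_S(U(T))L_T]$.

For lower bounds we use the Gibbs inequality $\log\E_Pe^H\ge\E_QH-\KL(Q\,\|\,P)$.

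\subsection{Proof of Theorem~\ref{thm:discrete}}

We compute under $\W$ with $\Psi=F^\nu L^r$, where $r\in\{1,2\}$. The case $r=2$ is needed for Lemma~\ref{lem:upper}.

\paragraph{A corrected potential.}
Let $0=h_0\le h_1\le\dots\le1/C$ satisfy $h_k\ge\Delta_k$ for $k\ge1$, and write $h=h_k$ during step $k$. On an active interval put
\[
a=m-\widehat m,\qquad b=g-\hg,\qquad \Gamma=\Sigma-\Sigma^\nu,\qquad \kappa=s_{k+1}-s\in[0,h].
\]
Put $\kappa=0$ at idle times. Define
\[
J=\kappa\big((a-wb)\cdot\hg+3|a|^2+|b|^2\big)-10h\big(|g|^2+|m^\nu|^2\big).
\]
The first term vanishes at both ends of each active interval. Thus $J$ starts at zero, jumps only downward, and lies in $[-50h,0]$ at grid points. Let $r\mathcal G$ be the drift of $\Psi e^{rJ}$ divided by $\Psi e^{rJ}$. At idle times $\mathsf D$ is constant, so $\mathcal G\le C$ by \eqref{eq:deriv} and the bound on $\partial_s\log F$.

\paragraph{The drift on an active interval.}
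The sampler's drift is $m+e$, where $e=-a+w\hg+\zeta_k$ and $|\zeta_k|\le\zeta$. Put $\dd\widetilde W=\dd U-(m^\nu+re)\dd t$. From \eqref{eq:ito},
\begin{gather*}
\dd\Psi/\Psi=(m^\nu+re)\cdot\dd U+r\big(-g\cdot e+\tfrac{r-1}2|e|^2\big)\dd t,\\
\dd m=\Sigma\big((re-g)\dd t+\dd\widetilde W\big),\qquad \dd m^\nu=\Sigma^\nu\big(re\,\dd t+\dd\widetilde W\big).
\end{gather*}
Writing $\dd J=A\,\dd t+G\cdot\dd\widetilde W$, we obtain
\[
\mathcal G=-g\cdot e+\tfrac{r-1}2|e|^2+A+\tfrac r2|G|^2 .
\]
With $P_1=\kappa(\hg+6a)$ and $P_2=\kappa(2b-w\hg)-20hg$, It\^o's formula gives
\begin{align*}
G&=\Sigma P_1+\Gamma P_2-20h\,\Sigma^\nu m^\nu,\\
A&=-(a-wb)\cdot\hg-3|a|^2-|b|^2+rG\cdot e-(P_1+P_2)\cdot\Sigma g+\kappa\big(3\|\Sigma\|^2+\|\Gamma\|^2\big)-10h\Theta^2,
\end{align*}
where $\Theta^2=\|\Gamma\|^2+\|\Sigma^\nu\|^2$. The first term of $A$ cancels the first term of
\[
-g\cdot e=(a-wb)\cdot\hg+a\cdot b-w|\hg|^2-g\cdot\zeta_k .
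\]
Since $\|\Sigma\|^2\le2\Theta^2$, the last two terms of $A$ sum to at most $-3h\Theta^2$. The operator norm of $\Gamma$ is at most one, so $|G|\le Ch(\Theta+w|\hg|)$. For small $h$, Young's inequality gives
\begin{align*}
rG\cdot e+\tfrac r2|G|^2&\le2h\Theta^2+Ch\big(|a|^2+w^2|\hg|^2+\zeta^2\big),\\
|(P_1+P_2)\cdot\Sigma g|&\le Ch\big(|g|^2\Tr\Sigma+|a|^2+|b|^2+w^2|\hg|^2\big).
\end{align*}
Using also $a\cdot b\le(|a|^2+|b|^2)/2$, we conclude that
\begin{equation}\label{eq:key}
\mathcal G\le-(w-Chw^2)|\hg|^2+Ch|g|^2\Tr\Sigma+\tfrac{r-1}2|e|^2-2|a|^2-\tfrac13|b|^2+|g|\zeta+Ch\zeta^2 .
\end{equation}

\paragraph{Conclusion.}
Take $r=1$ and $h_k=h$ for $k\ge1$. Insert $\Tr\Sigma\le1$, $|g|\zeta\le h|g|^2+\zeta^2/h$ and $|g|^2\le2|\hg|^2+2|b|^2$ in \eqref{eq:key}. This gives $\mathcal G\le-w'|\hg|^2+C\zeta^2/h$, where $w'=w-C'(1+w^2)h$ and $C'$ is universal.

Let $\Pi_k$ be the value of $\Psi e^J$ at $t_k$. A nonnegative local supermartingale is a supermartingale. Hence $\E_\W\Pi_1\le e^{Cv_0}$ and, for $k\ge1$,
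\[
\E_\W[\Pi_{k+1}\mid\mathcal F_{t_k}]\le\Pi_k\exp\big(-w'\Delta_k|\hg|^2+C(v_k-\Delta_k)+C\Delta_k\zeta^2/h\big).
\]
Choose the constant in $w_h$ to be at least $C'+2$. If $w_h\le0$, use $-w'|\hg|^2\le4(w_h)_-$ and iterate. If $w_h>0$, then $e^{-x}\le1-x+x^2/2$ gives
\[
\exp(-w'\Delta_k|\hg|^2)\le1-(w'-2w^2h)\Delta_k|\hg|^2\le1-w_h\Delta_k|\hg|^2 .
\]
Divide by the accumulated deterministic factors and telescope. In both cases the theorem follows, because $e^{-50h}\mathsf D\phi\le\Pi_k\le\mathsf D\phi$ at $t_k$.\qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Take $r=2$, $\zeta=0$ and $h_k=\eta\sqrt{s_k}$ in \eqref{eq:key}. Use $|e|^2/2\le|a|^2+w^2|\hg|^2$ and $|\hg|^2\ge|g|^2/2-|b|^2$. Since $w\le1/8$, on active intervals
\[
2\mathcal G\le V:=C_0h|g|^2\Tr\Sigma-\tfrac w2|g|^2
\]
for a universal $C_0$. Put $V=0$ at idle times. Then $\E_\W[F^\nu_SL_T^2e^{-\int V}]\le e^{C(\eta\sqrt S+s_1+\cE)}$.

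Let $\E'$ refer to the process $U(t)=tx+B_t$, where $x\sim\nu$ is independent of the Brownian motion $B$. Its density with respect to $\W$ is $F_T^\nu(U(T))$, and $F^\nu_S\le e^{\cE/2}F^\nu_T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\M\le e^{C(\eta\sqrt S+s_1+\cE)}\Big(\E'\exp\int_0^TV\,\dd t\Big)^{1/2}.
\end{equation}

We remove $\Tr\Sigma$ by integrating by parts along the path. Let $f(t,z)$ be a bounded vector field that vanishes at idle times and is smooth, with bounded derivatives, on each active interval. Then
\begin{equation}\label{eq:LZ}
\E\exp\int_0^T\Big(\dv f-\frac{f\cdot B_t}{t}-2|f|^2\Big)(t,B_t)\,\dd t\le1 .
\end{equation}
To see this, let $I=\int f\cdot\dd B$. Right-endpoint Riemann sums converge to $I+\int\dv f\,\dd t$. The reversed path is a Brownian bridge with drift $-B_t/t$. So the same sums converge to $\int f\cdot B_t/t\,\dd t-\overline I$, where $\overline I$ is a martingale in reversed time. Both $I$ and $\overline I$ have quadratic variation $Q=\int|f|^2\dd t$. The exponent in \eqref{eq:LZ} equals $-I-\overline I-2Q$, and Cauchy--Schwarz proves the claim.

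Conditionally on $x$, apply \eqref{eq:LZ} with $f=2C_0h|g|^2g$ on active intervals. Since $\nabla g=\Gamma$,
\[
\dv(|g|^2g)=|g|^2\Tr\Gamma+2g\cdot\Gamma g\ge|g|^2(\Tr\Sigma-3\Tr\Sigma^\nu).
\]
Thus $2V$ is at most the integrand in \eqref{eq:LZ} plus
\begin{equation}\label{eq:rem}
|g|^2\big(Ch(\Tr\Sigma^\nu+|B_t|/t)+Ch^2-w\big).
\end{equation}

Put $\chi_t=|B_t|/\sqrt t$ and $\overline\chi_t=\E'[\chi_t\mid U(t)]$. For independent draws $x',x''$ from the $\nu$-posterior,
\[
\Tr\Sigma^\nu=\tfrac12\E|x'-x''|^2\le\E|x'-x''|\le2\E|x'-U(t)/t|.
\]
The posterior with parameter $s(t)$ has density at most $e^{\cE/2}\le2$ with respect to the one with parameter $t$, which is the law of $x$ given $U(t)$. Hence $\Tr\Sigma^\nu\le4\overline\chi_t/\sqrt t$. As $h\le\eta\sqrt{\min\{t,S\}}$ and $|g|\le2$, expression \eqref{eq:rem} is at most
\[
y_t:=\big(C\eta(\chi_t+\overline\chi_t)/2+C\eta^2S-4w\big)_+ .
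\]
By Cauchy--Schwarz and \eqref{eq:LZ}, $\E'e^{\int V}\le(\E'e^{\int y})^{1/2}$, where the integral runs over active times. These have total length at most $S$. Jensen's inequality, first in time and then for the conditional expectation, gives
\[
\E'e^{\int y}\le\sup_t\E'e^{Sy_t}\le\E\exp\big((C\eta S|Z|+C\eta^2S^2-4wS)_+\big).
\]
The right side is at least one, so \eqref{eq:CS} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:three}}

Here $m(u)=\tanh u$ and $\psi_S(u)=e^{S/2}/\cosh u\ge e^{(S-u^2)/2}$. By \eqref{eq:two}, the drift at $u$ has magnitude at most $(1+w)|u|$. We use nothing else about it.

Put $\omega=1/(4(1+w)^2)$ and $\gamma_k=\omega/(\omega+v_k)$. Compare the sampler with the chain
\[
U_{k+1}=\gamma_kU_k+\sqrt{\gamma_kv_k}\,Z_k,\qquad U_0=0 .
\]
By induction this chain has $\E U_k^2\le\omega$. Its $k$th step contributes to the KL divergence at most
\[
\frac12\log\frac1{\gamma_k}+\frac{(1-\gamma_k)^2\omega}{v_k}+\frac{\Delta_k^2(1+w)^2\omega}{v_k}
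\le\frac12\log\Big(1+\frac{v_k}\omega\Big)+\frac14+\frac{\Delta_k}4 .
\]
We have $1+v_k/\omega\le(1+\Delta_k/\omega)v_k/\Delta_k$ and $\prod_kv_k/\Delta_k=1+S/R^2\le1+S$. By concavity of the logarithm, the total divergence is at most
\[
\frac N2\log\Big(1+\frac S{N\omega}\Big)+\frac12\log(1+S)+\frac{N+S}4 .
\]
The comparison chain has $\E\log\psi_S(U_N)\ge S/2-1/8$. The Gibbs inequality gives the result.\qed

\subsection{Proof of Lemma~\ref{lem:ties}}

Draw $x_1,\dots,x_M$ independently and uniformly from the unit sphere of $\R^n$, and set
\[
\mu=\frac1{2M}\sum_{i=1}^M(\delta_{x_i}+\delta_{-x_i}),\qquad \rho=\delta_0 .
\]
Expectations below include the atoms. It suffices to bound the averaged $\E\psi_S(U_N)$ from below. With $\Lambda=\log F_0^\mu$, we have $\psi_s=e^{s/2-\Lambda}$. The mean $m=\nabla\Lambda$ does not depend on $s$, and $\Tr\Sigma=1-|m|^2$.

Appendix~\ref{app:mixture} gives $M=M(n)$, with $M(1)=1$, and universal constants $\epsilon_*\in(0,1)$ and $K_*$ such that
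\begin{subequations}
\begin{gather}
\omega\mapsto\E|m(\sqrt\omega Z)|^2\ \text{ is nondecreasing},\label{eq:mono}\\
\Pb\big(|(\Sigma m)(\sqrt\omega Z)|\ge\epsilon_*\big)\ge\epsilon_*\sqrt{n/\omega}\qquad\text{for }\omega\ge K_*n.\label{eq:tie}
\end{gather}
\end{subequations}

\paragraph{Step 1: reduction to a Brownian functional.}
For a path $B$, write $B_k=B(t_k)$, $m_k=m(B_k)$ and $\delta_k=B_{k+1}-B_k$. Define
\[
H(B)=\sum_{k=0}^{N-1}\xi_k+\frac T2-\Lambda(B_N),\qquad \xi_k=m_k\cdot\delta_k-\frac{v_k}2|m_k|^2 .
\]
The mean increment in \eqref{eq:chain} can be written as $v_k(m_k+\varrho_k)$. By \eqref{eq:two} and $m(0)=0$, we have $v_k|\varrho_k|\le w\Delta_k+v_k-\Delta_k\le v_k$. For Brownian $B$, the Gaussian likelihood ratio gives
\[
\E\psi_S(U_N)=e^{-\cE/2}\E e^{H+H'},\qquad H'=\sum_k\Big(\varrho_k\cdot\delta_k-v_k\varrho_k\cdot m_k-\frac{v_k}2|\varrho_k|^2\Big).
\]
Successive conditioning gives $\E e^{-H'}\le e^{2(wS+\cE)}$. By Cauchy--Schwarz,
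\begin{equation}\label{eq:reduce}
\log\E\psi_S(U_N)\ge2\log\E e^{H/2}-2wS-3\cE .
\end{equation}

\paragraph{Step 2: resampling.}
Fix a small universal $\ell_0\le1/2$. For $1\le k<N$ with $t_k\ge1$, put $\ell_k=\ell_0\min\{1,v_k\}$ and call $(t_k-\ell_k,t_k+\ell_k)$ the window of $k$. Let $\mathcal K$ be a set of such indices whose windows are disjoint, and such that no $\xi_j$ involves grid points from two of these windows.

In each window, draw a second copy of the bridge of $B$, conditionally independent given the endpoints. Let $D_k$ be the change in $H$ when only bridge $k$ is replaced. Replacing a set of bridges changes $H$ by the sum of their $D_k$, and preserves the law of $B$. Averaging over all sets gives
\[
\E e^{H/2}=\E\exp\Big(\frac H2+\sum_{k\in\mathcal K}\Big[\frac{D_k}4+\log\cosh\frac{D_k}4\Big]\Big).
\]

Let $\E_\lambda$ refer to the same construction for the process $\dd B=-\lambda B\,\dd t+\dd W$ with $B(0)=0$, using its own bridges. Its marginals are $\mathcal N(0,\omega_tI_n)$, where $\omega_t$ increases and
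\[
\tfrac13\min\{t,1/\lambda\}\le\omega_t\le\min\{t,1/(2\lambda)\}.
\]
Recall that $n=1$ if $\lambda>0$. The KL divergence of this process from Brownian motion is thus at most $\lambda T/4$. By the chain rule, adding the second bridges at most doubles it. Since $\E_\lambda D_k=0$, the Gibbs inequality yields
\begin{equation}\label{eq:sym}
\log\E e^{H/2}\ge\frac12\E_\lambda H+\sum_{k\in\mathcal K}\E_\lambda\log\cosh\frac{D_k}4-\frac{\lambda T}2 .
\end{equation}

\paragraph{Step 3: the mean is nonnegative.}
Put $q(t)=\E_\lambda|m(B(t))|^2$ and $y(t)=\lambda\E_\lambda[B(t)\cdot m(B(t))]$. The function $q$ is nondecreasing by \eqref{eq:mono}. The function $y$ is nonnegative and nondecreasing, since either $\lambda=0$ or $m=\tanh$. It\^o's formula gives $T/2-\E_\lambda\Lambda(B_N)=\int_0^T(y+q/2)\dd t$. Also $\E_\lambda[m_k\cdot\delta_k]\ge-v_ky(t_k)$. Hence
\begin{equation}\label{eq:mean}
\E_\lambda H\ge\frac12\sum_k\int_{t_k}^{t_{k+1}}\big(q(t)-q(t_k)\big)\dd t\ge0 .
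\end{equation}

\paragraph{Step 4: the gain from one window.}
Put $\vartheta=\epsilon_*^4/16$, and choose $K$ large enough that $\vartheta\tau\ge3K_*n+1$. We claim that
\begin{equation}\label{eq:gain}
\E_\lambda\log\cosh(D_k/4)\gtrsim\sqrt{n/\tau}\,\min\{v_k,v_k^2\}\qquad\text{if }t_k\ge\vartheta\tau .
\end{equation}
Write $\ell=\ell_k$ and $z=B(t_k-\ell)$. By \eqref{eq:tie}, the event $|(\Sigma m)(z)|\ge\epsilon_*$ has probability at least $\epsilon_*\sqrt{n/\tau}$. Condition on the atoms and the path up to $t_k-\ell$, and assume this event. Primes will denote the resampled path.

Let $f=|m|^2$, so that $|\nabla f(z)|=2|(\Sigma m)(z)|\ge2\epsilon_*$. Suppose first that $\lambda=0$. Each of $B_k-z$, $B_k'-z$ and $B_k'-B_k$ has law $\mathcal N(0,\ell I_n)$. It\^o's formula, applied to $f$ and $\nabla f$ with \eqref{eq:deriv}, shows that
\[
f(B_k')-f(B_k)-\nabla f(z)\cdot(B_k'-B_k)
\]
has $L^2$ norm at most $C\ell$. For small $\ell_0$, it follows that with probability at least $1/2$,
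\begin{equation}\label{eq:anti}
2|m_k'-m_k|\ge|f(B_k')-f(B_k)|\ge\epsilon_*\sqrt\ell/2 .
\end{equation}
If $\lambda>0$, then $\Sigma m=\tanh/\cosh^2$, so our event forces $|z|\le C$. On the window, the pair of paths then has KL divergence at most $C\ell$ from its Brownian counterpart. By Pinsker's inequality, \eqref{eq:anti} still holds with probability at least $1/4$ for small $\ell_0$.

The last grid point in the window is $t_k$. So $D_k$ equals $(m_k'-m_k)\cdot(B_{k+1}-B(t_k+\ell))$ plus terms determined by the two paths up to $t_k+\ell$. Given those paths, $D_k$ is Gaussian. On \eqref{eq:anti} its variance is $\gtrsim\min\{1,v_k\}^2$. As $\log\cosh$ is even and convex, the conditional mean of $\log\cosh(D_k/4)$ is $\gtrsim\min\{1,v_k\}^2$. This proves \eqref{eq:gain} when $v_k$ is below any fixed universal constant.

For large $v_k$, write $D_k=-\frac{v_k}2(f(B_k')-f(B_k))+D_k^\circ$. Let $t_i$ be the first grid point in the window. Then $D_k^\circ$ is the sum of $m_{i-1}\cdot(B_i'-B_i)$, the change in $\sum_{j=i}^km_j\cdot\delta_j$, and a term of size at most $\ell$. If $\lambda=0$, the first two consist of stochastic integrals with integrands bounded by one, over a time at most $v_k+1$. If $\lambda>0$, their drift parts have $L^1$ norm at most $C$, because $|z|\le C$ and $\E[\delta_k\mid B_k]=-(1-e^{-\lambda v_k})B_k$.

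So the conditional mean of $|D_k^\circ|$ is at most $C\sqrt{v_k}$. By \eqref{eq:anti}, that of $|D_k|$ is at least $v_k/C-C\sqrt{v_k}$. Now $\log\cosh x\ge|x|-\log2$ proves \eqref{eq:gain} for large $v_k$.

\paragraph{Step 5: an arbitrary schedule.}
Suppose some grid point lies in $[\vartheta\tau,3T/4]$. The steps with $t_k\ge\vartheta\tau$ then have total length at least $T/4$. By the finite Vitali covering lemma, there are disjoint intervals $[t_k-v_k,t_k+v_k]$ among them with $\sum v_k\ge T/24$. Keep every other one, choosing the parity with the larger sum.

This gives an admissible $\mathcal K$, since a discarded grid point lies between any two retained windows. It has $\sum_{\mathcal K}v_k\ge T/48$. Separating the steps with $v_k>1$ and applying Cauchy--Schwarz to the others gives
\[
\sum_{k\in\mathcal K}\min\{v_k,v_k^2\}\gtrsim T\min\{1,T/N\}.
\]
The lemma follows from \eqref{eq:reduce}--\eqref{eq:gain}.

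Otherwise a single step covers $[\vartheta\tau,3T/4]$. Gaussian integration by parts gives $1-q(t)=\E_\lambda\dv m\le\sqrt{n/\omega_t}$, so $1-q(T/2)\le\sqrt{6n/\tau}$. On the other hand, $\Tr\Sigma\ge|\Sigma m|$ and \eqref{eq:tie} give $1-q(\vartheta\tau)\ge4\sqrt{n/\tau}$. Restricting \eqref{eq:mean} to $[T/2,3T/4]$ yields $\E_\lambda H\ge\frac T8\sqrt{n/\tau}$. The lemma follows from \eqref{eq:reduce} and \eqref{eq:sym} with $\mathcal K=\emptyset$.\qed

\section{Discussion}\label{sec:discussion}

For bounded data, we have determined how far the reciprocal guarantee extends to finitely many DDPM steps. Its cost is polynomial in $R/\sigma$, and guidance lowers that cost by absorbing discretization error. The lower bounds come from rare outputs with very small classifier probability. They limit this particular criterion and do not imply that typical samples are poor.

Two gaps remain. For $w\to\infty$, we only place $N^\star$ between $S/\log w$ and $wS$. For arbitrary algorithms, our lower bound loses a logarithm and requires high dimension, slightly inexact scores and a fixed query budget.

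\appendix

\section{Robustness and a lower bound for all algorithms}

An \emph{$\varepsilon$-accurate oracle} answers each query $(s,u)\in[0,S]\times\R^d$ with vectors within distance $\varepsilon$ of $m_s^\mu(u)$ and $m_s^\nu(u)$. By Tweedie's formula, this amounts to access to both scores. For an algorithm with rescaled output $U$, put $\M=\E\phi_S(U)$.

Apply Theorem~\ref{thm:discrete} with $w=1$, $\zeta=3\varepsilon$ and the quadratic schedule. It shows that guided DDPM achieves $\M\le2$ with $O(S)$ queries whenever $\varepsilon\le1/(C\sqrt S)$. For polynomially small $\varepsilon$, this is nearly optimal.

\begin{theorem}\label{thm:query}
Let $d\ge S\ge C$ and $0<\varepsilon\le1/2$. Suppose a randomized adaptive algorithm always makes at most $N$ queries, and achieves $\M\le2$ for all data in the ball and all $\varepsilon$-accurate oracles. Then $N+1\gtrsim S/\log(S/\varepsilon)$.
\end{theorem}

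\begin{proof}
Put the data in $\R^n$ with $n=\lfloor S\rfloor$, and project queries and outputs onto this subspace. We may assume $N+3\le n$. Let $\mathsf u$ be the uniform law on its unit sphere. For $\theta\sim\mathsf u$ and $\eta=e^{-S/8}$, take
\[
\mu=\frac{1-\eta}2(\delta_{\theta/2}+\delta_{-\theta/2})+\eta\mathsf u,\qquad \rho=\frac12(\delta_0+\mathsf u).
\]
Each of $F^\mu$ and $F^\nu$ has the form $A\cosh(\theta\cdot u/2)+G(u)$. Here $A=A(s)\le1$ and $G=G_s$ do not depend on $\theta$, and $|\nabla G|\le G$. A spherical cap $\{x_1\ge3/4\}$ has measure at least $e^{-Cn}$, so $G(u)\ge e^{3|u|/4-CS}$.

Call $\nabla G/(A+G)$ the default answer. Its distance from the true posterior mean is at most
\begin{equation}\label{eq:default}
\frac{A\,(e^{|\theta\cdot u|/2}-1)}{A+G(u)} .
\end{equation}
This is at most $\varepsilon$ if $|\theta\cdot u|\le\varepsilon$, or if $|u|\ge L:=C(S+\log(1/\varepsilon))$. Let the oracle return the default answer whenever it is $\varepsilon$-accurate, and the true answer otherwise.

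Fix the algorithm's randomness and run it on default answers. Its queries and output lie in an $(N+1)$-dimensional subspace that does not depend on $\theta$. Let $P$ be the projection onto it. The density of $P\theta$ on the unit ball of that subspace is proportional to $(1-|z|^2)^{(n-N-3)/2}$, which is radially nonincreasing. Hence
\[
\Pb(|P\theta|\le\varepsilon/L)\ge(\varepsilon/L)^{N+1}.
\]
On this event, \eqref{eq:default} is at most $\varepsilon$ at every query and at the output. So the actual run coincides with the default run. Its output satisfies
\[
F_S^\mu\le2(A+G)\le2\eta(1+F_S^{\mathsf u})=4\eta F_S^\rho .
\]
Averaging over $\theta$ and using \eqref{eq:two}, we obtain $3\ge\frac14e^{S/8}(\varepsilon/L)^{N+1}$. Taking logarithms completes the proof.
\end{proof}

\section{Basic calculations for the random mixture}\label{app:mixture}

Fix $u=r\theta$ with $r\ge0$ and $|\theta|=1$. Change the signs of the atoms so that $a_i=x_i\cdot\theta\ge0$; this leaves $\mu$ unchanged. Given the $a_i$, the components of the $x_i$ orthogonal to $\theta$ are independent and symmetric, with squared norms $1-a_i^2$.

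\paragraph{Proof of Claim~\eqref{eq:mono}.}
We have $m(u)=\sum_ip_ix_i$, where $p_i=\sinh(ra_i)/\sum_j\cosh(ra_j)$. With $\overline a=\sum_ip_ia_i$,
\[
Q(r):=\E\big[|m(u)|^2\mid a_1,\dots,a_M\big]=\overline a^2+\sum_ip_i^2(1-a_i^2).
\]
Put $f_i=\overline aa_i+p_i(1-a_i^2)\ge0$. Differentiation gives
\[
Q'(r)=2\sum_ip_i'f_i=2\,\mathrm{Cov}(\varsigma a_I,\varsigma f_I),
\]
where $(I,\varsigma)\in\{1,\dots,M\}\times\{\pm1\}$ has weights proportional to $e^{\varsigma ra_I}$. If $i\ne j$ and $a_i\ge a_j$, then $\overline a\ge p_ia_i+p_ja_j$ implies
\[
f_i-f_j\ge(p_i-p_j)(1-a_ia_j)\ge0 .
\]
The two variables in the covariance are therefore similarly ordered, so $Q'\ge0$. Set $r=\sqrt\omega|Z|$ and average.\qed

\paragraph{Proof of Claim~\eqref{eq:tie}.}
For $n=M=1$, use the event $\sqrt\omega Z\in[1,2]$. Let $n\ge40$. With probability at least $1/2$, the norm $r=\sqrt\omega|Z|$ lies in $[\sqrt{n\omega}/2,2\sqrt{n\omega}]$. Condition on such a $Z$. Then $r\ge\sqrt{K_*}\,n/2$.

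The $a_i$ are independent, with decreasing density $\varphi(a)\propto(1-a^2)^{(n-3)/2}$ on $[0,1]$. Thus $\varphi_0:=\varphi(1/4)\le4$. The function $-(\log\varphi)'$ is at most $n$ on $[0,1/2]$ and at least $n/5$ on $[1/4,1)$. Choose $M=\lceil n/\varphi_0\rceil$, so that $M\ge10$ and $n\le M\varphi_0\le2n$. Then
\[
\Pb(a_i>1/4)\le\frac{5\varphi_0}n\le\min\Big\{\frac12,\frac{10}M\Big\},\qquad
\E\sum_ie^{r(a_i-1/4)}\mathbf 1\{a_i\le1/4\}\le\frac{2n}{r-n}.
\]
Fix a small universal $\epsilon>0$ and take $K_*$ large. By Markov's inequality, with probability at least $e^{-20}/2$,
\[
\max_{i\ge3}a_i\le1/4\qquad\text{and}\qquad\sum_{i\ge3}e^{r(a_i-1/4)}\le\epsilon .
\]
Independently, with probability at least $e^{-4}\varphi_0^2/(nr)$,
\[
1/4<a_2<1/4+1/n\qquad\text{and}\qquad1\le r(a_1-a_2)\le2 .
\]
Given these events, symmetry gives $x_1\cdot x_2\le a_1a_2\le1/4$ with probability at least $1/2$.

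On the intersection, the posterior is within total variation distance $2\epsilon+2e^{-r/2}$ of a law $\pi\delta_{x_1}+(1-\pi)\delta_{x_2}$ with $\pi\in[0.7,0.9]$. For this two-point law,
\[
\Sigma m=\pi(1-\pi)(2\pi-1)(1-x_1\cdot x_2)(x_1-x_2),
\]
whose norm is bounded below by a universal constant. Among laws in the unit ball, $\Sigma m$ is $C$-Lipschitz in total variation. Hence $|(\Sigma m)(u)|\gtrsim1$ when $\epsilon$ is small and $K_*$ is large.

The same argument applies to each of the $M(M-1)$ ordered pairs of atoms, and the resulting events are disjoint. Their total probability is $\gtrsim M^2\varphi_0^2/(nr)\ge n/r\gtrsim\sqrt{n/\omega}$.\qed

\end{document}
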